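# Higher-Order Pair Matching: Minimax Estimation of a Constant Rate Ratio from Recurrent Events under Unmeasured Time-Varying Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-controlled designs are generally considered invalid under unmeasured time-varying confounding. We show that recurrent events can remove such confounding, provided that the exposure effect is a constant rate ratio, event rates are bounded above and below, and follow-up is complete. In a Poisson model where every individual has their own arbitrary time trend, positivity identifies the effect without exchangeability. Suppose further that hidden factors change the odds of one exposure time against another by at most a factor $\Gamma$. Replacing the counts in the symmetric pair matching estimator by falling factorials of order $k$ then leaves a bias of at most $\ln(\Gamma)/k$. This yields the minimax rate $\ln\ln n/\ln n$. A second estimator attains the same rate when earlier events influence both later events and the exposure. In that model the minimax error is asymptotically exactly $\ln(\Gamma)\ln\ln n/\ln n$ when exposure times are multiples of the risk period. Finally, for the Poisson model with known bounds, we give a confidence set that is valid under all such confounding and shrinks at rate $n^{-1/4}$ when trends are in fact parallel. No valid confidence set shrinks faster.

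## 1 Introduction

Self-controlled designs compare periods within the same person, which removes confounding by fixed characteristics (Maclure 1991; Farrington 1995). The symmetric pair matching (SPM) design of Denz et al. (2026) also removes any time trend shared by all individuals. It does not remove trends that differ between individuals, such as an unrecorded deterioration in health that affects both the date of a vaccination and the risk of admission. Denz et al. name time-dependent confounders, non-parallel trends, dependent events and event-dependent exposure as limitations of the method.

In this article we ask whether the effect can still be learned under these violations, without measuring or modeling the confounders, and how accurately. The answer rests on a simple asymmetry. An exposure effect multiplies the likelihood once for every event in the risk period. Selection into an exposure time multiplies it once per person. Among individuals with $k$ events in one period, the log rate ratio is therefore amplified $k$ times, while bounded selection bias is not.

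We use this asymmetry to obtain three results for a constant rate ratio and bounded event rates.

1. With Poisson events, positivity is enough to identify the effect under arbitrary individual trends. Two exposure dates with separate risk periods suffice.
2. When selection is bounded, the minimax error is inversely proportional to the largest number of events that the cohort can be expected to show in one risk period. We prove this for Poisson events and every distribution of exposure times that admits valid pairs. For dependent events we obtain the exact constant when exposure times are multiples of the risk period.
3. With Poisson events and bounded selection, a confidence set that does not assume parallel trends can shrink at rate $n^{-1/4}$ when they hold, and no faster.

We first describe the setting and earlier work. We then present the estimators, state the results and discuss their limits. All proofs are in the appendices.

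## 2 Background

### 2.1 Setting and Notation

We observe $n$ independent and identically distributed exposed individuals over all of $[0,t_{max}]$. Time is measured in units of the risk period. An individual has an exposure time $T\in[0,t_{max}-1]$ with distribution $F$, and an event process $N$. The risk period after an exposure at $s$ is $W_s=(s,s+1]$.

Following Denz et al., $N_{ij}$ is the number of events of individual $i$ in the risk period of individual $j$. A pair is *valid* if $|T_i-T_j|>1$, and $E_n$ is the set of valid ordered pairs. We assume throughout that $p=P(|T_1-T_2|>1)>0$.

A known number $\mu\in(0,1]$, which may depend on $n$, gives the order of magnitude of the event rate. We put

$$
\ell_n=\ln\frac{\ln n}{\mu},\qquad \kappa_n=\frac{\ln n}{\ell_n},\qquad k_n=\lfloor\kappa_n\rfloor .
$$

When $\kappa_n$ is large, it approximates the largest of $n$ Poisson counts with mean $\mu$. For fixed $\mu$ we have $\kappa_n\sim\ln n/\ln\ln n$. We write $(x)_k=x(x-1)\cdots(x-k+1)$.

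### 2.2 Target Estimand

The target is the log rate ratio $\theta$. During the risk period, exposure multiplies the event rate by $e^\theta$, given all hidden factors and earlier events. Let $N^0$ be the process that would have occurred without exposure. For Poisson events,

$$
e^\theta=E\,N(W_T)\big/E\,N^0(W_T),
$$

which is the estimand of Denz et al. For dependent events, $\theta$ is the direct effect with the event history held fixed.

### 2.3 Existing Methods

Extensions of the self-controlled case series allow event-dependent exposure (Farrington et al. 2009) or specific forms of event dependence (Farrington and Hocine 2010). They still exclude unmeasured time-varying confounding, for which applied studies rely on diagnostic checks (Bots et al. 2025). Other fields impose structure on the hidden trends, such as a few latent factors (Callaway and Karami 2023) or a separation of time scales (Saccomano et al. 2024). Without any restriction, causal and non-causal mechanisms can generate the same event records (Iannelli and Ai 2026). The usual sensitivity bounds (Ding and VanderWeele 2016) do not shrink with the sample size.

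The idea that extreme outcomes are the least affected by bounded selection is not new. In the sensitivity model of Rosenbaum (2002), statistics that emphasize large responses resist more bias (Rosenbaum 2011). Howard and Pimentel (2021) obtain a test with infinite design sensitivity for normal errors. Hansen et al. (2014) show a related benefit when one assignment governs many outcomes. Identification at infinity is the econometric counterpart (Chamberlain 1986; D'Haultfœuille and Maurel 2013). These are the closest precedents for our approach. To our knowledge, neither the identification result for self-controlled event data nor the optimal rates below have been established before.

## 3 The Proposed Method

### 3.1 How it Works

Suppose that the events of individual $i$ follow a Poisson process with rate

$$
\alpha_i\,\varphi_i(t)\,\exp\big(\theta\,1\{t\in W_{T_i}\}\big). \tag{1}
$$

Here $\alpha_i$ is a time-constant frailty. The non-negative random function $\varphi_i$ collects all other influences, measured or not. Both may be related to $T_i$. The model of Denz et al. is the case in which all $\varphi_i$ are equal.

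Let $\Phi_i(s)=\int_{W_s}\varphi_i$. For a valid pair define

$$
A=\alpha_1\alpha_2\,\Phi_1(T_1)\Phi_2(T_2),\qquad B=\alpha_1\alpha_2\,\Phi_1(T_2)\Phi_2(T_1).
$$

SPM rests on the identity $A=B$, which fails when trends differ. A weaker symmetry remains, because exchanging $\varphi_1$ and $\varphi_2$ exchanges $A$ and $B$. To use it, we compute

$$
\hat M_{ab}=\frac1{n(n-1)}\sum_{(i,j)\in E_n}(N_{ii})_a(N_{jj})_a(N_{ij})_b(N_{ji})_b .
$$

Let $\nu(\cdot)=P\big((A,B)\in\cdot\,,\ \text{pair valid}\big)$. Appendix A shows that

$$
M_{ab}:=E\hat M_{ab}=e^{2a\theta}\int x^ay^b\,d\nu(x,y). \tag{2}
$$

The estimator of order $k$ and its population value are

$$
\hat\theta_k=\frac1{2k}\ln\frac{\hat M_{k0}}{\hat M_{0k}},\qquad 
\theta_k=\frac1{2k}\ln\frac{M_{k0}}{M_{0k}} . \tag{3}
$$

For $k=1$ this is SPM. Here and below, an undefined estimate is set to zero.

### 3.2 Dependent Events

If events influence later events, an exposure can leave traces after its risk period. We then use only the half of each pair in which the control is not yet exposed. Let $h=\ell_n^{-1/2}$, and let $I_{ij}$ indicate that individual $i$ has at least $k_n$ events in $(T_j,T_j+h]$. The estimator is

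$$
\tilde\theta=\frac1{k_n}\ln\frac{\sum_{i,j:\,T_j>T_i+1}I_{ii}}{\sum_{i,j:\,T_j>T_i+1}I_{ji}} . \tag{4}
$$

### 3.3 Required Assumptions

Fix $F$, $t_{max}$, $C>1$ and $\Gamma>1$. Let $H_s$ be the distribution of $\varphi$ given $T=s$. The Poisson class $\mathcal P$ is defined by the following conditions.

- **(P1)** Given $(T,\alpha,\varphi)$, events follow a Poisson process with rate (1).
- **(P2)** The quantities $\alpha$, $e^\theta$ and $\Phi(s)/\mu$, for all $s$, lie in $[1/C,C]$.
- **(P3)** Positivity: all $H_s$ have the same null sets.
- **(P4)** $\alpha$ and $\varphi$ are independent given $T$.
- **(P5)** Bounded selection: $H_s\le\Gamma H_t$ for all possible exposure times $s,t$.

Condition (P2) corresponds to the rate bounds in the consistency theorem of Denz et al. Condition (P3) says that a hidden trend never rules out an exposure time. Condition (P4) lets the model keep a frailty whose relation to $T$ is unrestricted. It is empty if all heterogeneity is placed in $\varphi$.

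By Bayes' rule, (P5) holds if the odds of exposure at $s$ rather than $t$ differ between any two trends by at most $\Gamma$. This is Rosenbaum's sensitivity model applied to exposure times. No smoothness or dimension restriction is placed on $\varphi$.

The class $\mathcal D$ for dependent events involves an arbitrary hidden variable $U$, which may contain entire confounder paths.

- **(D1)** $N=N^0$ on $[0,T]$. Given $U$, $T$ and the events up to $T$, the processes $N^0$ and $N$ have conditional intensities $\lambda(t,U,N^0)$ and $e^\theta\lambda(t,U,N)$ on $W_T$. Here $\lambda$ is any measurable function of $t$, $U$ and the events before $t$.
- **(D2)** The quantities $e^\theta$ and $\lambda/\mu$ lie in $[1/C,C]$.
- **(D3)** The distributions $Q_s$ of $(U,N^0)$ given $T=s$ satisfy $Q_s\le\Gamma Q_t$ for all possible exposure times $s,t$.

This class allows time-varying confounding, non-parallel trends, dependent events and event-dependent exposure at the same time.

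### 3.4 Forming a Confidence Set

Consider the class $\mathcal P$ with $\mu=1$ and known $C$ and $\Gamma$. Put

$$
\varepsilon_k=\big\{160\,(8kC^{12})^k/n\big\}^{1/2}.
$$

The set $\mathcal S_n$ consists of all $\vartheta\in[-\ln C,\ln C]$ that pass the following check for every positive even $k=2d$ with $(2k)^k\le n$. There must be numbers $u_0,\dots,u_k$ such that

$$
\big|e^{2a\vartheta}u_a-\hat M_{a,k-a}\big|\le\varepsilon_k\quad(0\le a\le k),\qquad
(u_{a+b})_{a,b=0}^d\preceq\Gamma^2\,(u_{k-a-b})_{a,b=0}^d . \tag{5}
$$

Here $\preceq$ is the positive semidefinite order. In words, after the candidate effect is removed, exchanging the two trends may change the mean of a squared polynomial by at most a factor $\Gamma^2$.

## 4 Theoretical Results

**Theorem 1 (Identification and consistency).** *Consider a fixed distribution, with $\mu$ fixed.*

*(a) Under (P1)–(P3), $\theta$ is determined by the distribution of $(T,N)$.*

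*(b) Under (P1)–(P4), $\hat\theta_{k_n}\to\theta$ in probability.*

*(c) Under (P1)–(P5), $|\theta_k-\theta|\le\ln(\Gamma)/k$ for every $k\ge1$.*

For a class $\mathcal M$, define the minimax error

$$
r_n(\mathcal M)=\inf\Big\{r:\ \sup_{P\in\mathcal M}P(|\hat\theta-\theta|>r)\le0.05\ \text{ for some estimator }\hat\theta\Big\}.
$$

Estimators may use all exposure times and all event times.

**Theorem 2 (Minimax error).** *In (a) and (b), suppose that $\ln(1/\mu)=o(\ln n)$, or equivalently that $\kappa_n\to\infty$.*

*(a) For every $F$,*

$$
\frac{\sqrt C-1}{\sqrt C+1}\,\ln\Gamma\ \le\ \liminf_n\kappa_nr_n(\mathcal P)\ \le\ \limsup_n\kappa_nr_n(\mathcal P)\ \le\ \ln\Gamma ,
$$

*and $\hat\theta_{k_n}$ attains the upper bound.*

*(b) For every $F$, $\limsup_n\kappa_nr_n(\mathcal D)\le\ln\Gamma$, and $\tilde\theta$ attains this bound. If $F$ is supported on the integers, then*

$$
r_n(\mathcal D)\sim\ln(\Gamma)\,\frac{\ln(\ln n/\mu)}{\ln n}.
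$$

*(c) If $\ln(1/\mu)$ is not $o(\ln n)$, then $r_n(\mathcal P)$ does not tend to zero. The same holds for $r_n(\mathcal D)$ if $F$ is supported on the integers.*

Neither estimator uses $C$, $\Gamma$ or $F$. The two constants in (a) meet as $C\to\infty$.

Theorem 2 concerns the least favourable trends. Much more is possible when the trends are simple, even if the analyst does not know this.

**Theorem 3 (Adaptive inference).** *Let $\mu=1$. Under every $P\in\mathcal P$, statements (a)–(c) hold together with probability at least $0.95$.*

*(a) $\theta\in\mathcal S_n$. This holds at every sample size $n\ge2$.*

*(b) $\operatorname{diam}\mathcal S_n\le(2\ln\Gamma+o(1))/\kappa_n$, where $o(1)$ is uniform over $\mathcal P$.*

*(c) If $A/B$ takes finitely many values on valid pairs, then $\operatorname{diam}\mathcal S_n\le c_P\,n^{-1/4}$ for a constant $c_P$.*

*Conversely:*

*(d) Let $P_0\in\mathcal P$ have a bounded trend $\varphi=g$ common to all individuals, and let it satisfy (P2) with a constant smaller than $C$. There is $c>0$ such that, for large $n$, every confidence set with coverage $0.95$ over $\mathcal P$ has diameter at least $c\,n^{-1/4}$ with $P_0$-probability at least $0.8$.*

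The condition in (c) holds in the model of Denz et al., where $A/B=1$. It also holds when there are finitely many exposure dates and finitely many unknown trend shapes.

## 5 Discussion

For recurrent events with bounded rates and a constant rate ratio, bounded time-varying confounding does not prevent consistent estimation. It slows estimation down, and Theorems 2 and 3 say by how much. Theorem 2(c) shows that the cohort must contain arbitrarily large clusters of events for the worst-case error to vanish.

The worst-case rate is slow, so low orders are the most relevant in practice. With $\Gamma=2$, Theorem 1(c) bounds the bias factor of the rate ratio by $2$ for SPM, by $1.42$ at order two and by $1.26$ at order three. Order $k$ requires $n\mu^k/k!$ to be large. The method therefore suits common recurrent outcomes in large databases. It does not apply to terminal events.

The constant rate ratio is a substantive assumption. High orders give most weight to individuals with high event rates, so they would not estimate the average effect if effects varied. We have not treated censoring or studied finite-sample performance by simulation, and the constants in $\varepsilon_k$ are very conservative.

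Some questions about optimality remain open. The exact constant for $\mathcal P$ at fixed $C$ is not determined. For non-integer exposure times, our lower bound for $\mathcal P$ uses rates concentrated on short intervals, as (P2) permits. We claim no matching lower bound for such exposure times under the pointwise bound (D2).

## Appendix A: Derivation of the Pair Identities

The two risk periods of a valid pair are disjoint. Given the exposure times, frailties and trends, the four counts are thus independent Poisson variables. A Poisson variable $Z$ with mean $\lambda$ has $E(Z)_a=\lambda^a$. The means of $N_{11}$ and $N_{22}$ have product $e^{2\theta}A$, and those of $N_{12}$ and $N_{21}$ have product $B$. This proves (2).

**Proof of Theorem 1(a).** A finite measure with bounded support is determined by its moments. By (2), the observable distribution therefore determines that of $(e^{2\theta}A,B)$ on valid pairs, and hence that of $2\theta+\ln(A/B)$.

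The ratio $A/B$ does not involve the frailties. Given $(T_1,T_2)=(s,t)$, the trends have distribution $H_s\otimes H_t$. Exchanging them inverts $A/B$ and gives the distribution $H_t\otimes H_s$, which has the same null sets by (P3). The support of $\ln(A/B)$ is thus symmetric about zero, and it is compact by (P2). So $2\theta$ is the midpoint between the extremes of the support of $2\theta+\ln(A/B)$. ∎

**Proof of Theorem 1(c).** Under (P4), the trends still have distribution $H_s\otimes H_t$ after we also condition on the frailties. Exchanging them exchanges $A$ and $B$. Under (P3), $\nu$ and its reflection in the diagonal therefore have the same null sets. Under (P5) we have $H_s\otimes H_t\le\Gamma^2H_t\otimes H_s$, so

$$
\int f(x,y)\,d\nu\le\Gamma^2\int f(y,x)\,d\nu\qquad\text{for all measurable }f\ge0. \tag{A.1}
$$

By (2),

$$
\theta_k-\theta=\frac1{2k}\ln\frac{\int x^k\,d\nu}{\int y^k\,d\nu}=\frac12\ln\frac{\|x\|_{L^k(\nu)}}{\|y\|_{L^k(\nu)}} . \tag{A.2}
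$$

Applying (A.1) to $x^k$ and to $y^k$ gives the claim. ∎

## Appendix B: Consistency of the Proposed Estimators

Since $\kappa_n/\mu=e^{\ell_n}/\ell_n$, all $b\ge1$ and $1\le k\le\kappa_n$ satisfy

$$
(bk/\mu)^k\le(b\kappa_n/\mu)^{\kappa_n}=n\,(b/\ell_n)^{\kappa_n}. \tag{B.1}
$$

Also, $\ell_n\to\infty$.

### B.1 Poisson Events

**Lemma 1.** *Assume (P1) and (P2). If $k=a+b\ge1$ and $v=(2k/\mu)^k\le n$, then*

$$
\operatorname{Var}\hat M_{ab}\le8(\mu C^3)^{4k}\,v/n,\qquad M_{ab}\ge p\,(\mu/C^3)^{2k}.
$$

*Proof.* On a valid pair, all four Poisson means lie in $[\mu/C^3,\mu C^3]$. This gives the second bound.

For a Poisson variable $Z$ with mean $\lambda$, Vandermonde's identity gives

$$
E\big[(Z)_a^2\big]=\lambda^aE(Z+a)_a=\lambda^a\sum_j\binom aj(a)_{a-j}\lambda^j\le\{\lambda(\lambda+a)\}^a .
$$

Write the kernel of $\hat M_{ab}$ as $K=VS_1S_2$. Here $V$ indicates validity, $S_1=(N_{11})_a(N_{12})_b$ and $S_2=(N_{22})_a(N_{21})_b$. Put $\beta=(\mu C^3)^k$. Given the exposure times, frailties and trends of a valid pair, $S_1$ and $S_2$ are independent, with means at most $\beta$ and second moments at most $\beta^2v$. Hence $EK^2\le\beta^4v^2$.

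Let $O_1$ denote all variables of individual 1. Then $E(K\mid O_1)\le\beta E(VS_1\mid O_1)$, so Jensen's inequality gives $E\{E(K\mid O_1)^2\}\le\beta^4v$. The variance formula for U-statistics (Hoeffding 1948) now yields

$$
\operatorname{Var}\hat M_{ab}\le\frac4nE\{E(K\mid O_1)^2\}+\frac4{n^2}EK^2\le\frac{8\beta^4v}{n}. \qquad∎
$$

**Proof of Theorem 1(b) and of the upper bound in Theorem 2(a).** Take $k=k_n$. By (B.1), Lemma 1 applies for large $n$, and

$$
\frac{\operatorname{Var}\hat M_{ab}}{M_{ab}^2}\le\frac8{p^2}\Big(\frac{2C^{24}}{\ell_n}\Big)^{\kappa_n}\to0 .
$$

So $k_n(\hat\theta_{k_n}-\theta_{k_n})\to0$ in probability, uniformly under (P1) and (P2). Together with Theorem 1(c), this proves the upper bound.

Under (P1)–(P4), the coordinates $x$ and $y$ have the same positive, finite essential supremum under $\nu$, by Appendix A. Both norms in (A.2) converge to it. Hence $\theta_k\to\theta$, which proves Theorem 1(b). ∎

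### B.2 Dependent Events

We use the standard likelihood formula (Daley and Vere-Jones 2003, Section 7.2). If a process has conditional intensity $\lambda$ after time $s$, its next $k$ event times have density $\prod_{i\le k}\lambda(t_i)\exp(-\int_s^{t_k}\lambda)$.

**Proof of the upper bound in Theorem 2(b).** Take $k=k_n$ and $n$ large enough that $h\le1$. Put

$$
\pi_t(s)=P\big(N^0(s,s+h]\ge k\mid T=t\big).
$$

Multiplying the intensity by $e^\theta$ multiplies the density above by $\exp\{k\theta-(e^\theta-1)\int_s^{t_k}\lambda\}$. By (D2), the second term in the exponent is at most $C^2h$ in absolute value when $t_k\le s+h$. Therefore

$$
e^{k\theta-C^2h}\,\pi_s(s)\le E(I_{11}\mid T_1=s)\le e^{k\theta+C^2h}\,\pi_s(s).
$$

If $t>s+1$, then $E(I_{21}\mid T_1=s,T_2=t)=\pi_t(s)$, because $N=N^0$ before exposure. By (D3), this is within a factor $\Gamma$ of $\pi_s(s)$. Replacing both sums in (4) by their expectations thus gives a number within $(\ln\Gamma+C^2h)/k$ of $\theta$.

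After division by $n(n-1)$, each sum is a U-statistic with a kernel in $[0,1]$. Its variance is therefore at most $2/n$ times its mean. The likelihood formula, (D2) and (D3) bound both means below by $c\,\{\mu h/(C^2k)\}^k$, where $c=pe^{-C^2}/(2\Gamma)$. By (B.1) with $b=C^2/h$, each variance divided by the squared mean is at most

$$
(2/c)\big(C^2/\sqrt{\ell_n}\big)^{\kappa_n}\to0 .
$$

Hence $k_n|\tilde\theta-\theta|\le\ln\Gamma+o_P(1)$, uniformly over $\mathcal D$. ∎

## Appendix C: Lower Bounds for the Minimax Error

### C.1 Preliminaries

Suppose that a class contains distributions with $\theta=\delta$ and $\theta=-\delta$ whose samples of size $n$ are at total variation distance less than $0.9$. Then $r_n\ge\delta$. Otherwise some estimator would define two disjoint events, each with probability at least $0.95$ under one of the distributions.

For fixed $b,\epsilon>0$ and integers $m\ge(1+\epsilon)\kappa_n$, we also have

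$$
n\,(b\mu)^m/m!\to0. \tag{C.1}
$$

Indeed, $m!\ge(m/e)^m$, and for large $n$

$$
m\ln\frac m{eb\mu}\ge(1+\epsilon)\kappa_n\{\ell_n-\ln\ell_n-\ln(eb)\}=(1+\epsilon-o(1))\ln n .
$$

### C.2 Poisson Events

We match the moments of two Poisson mixtures, a standard device for lower bounds (see Wu and Yang 2016). The following lemma lets us do so while keeping both the rates and the selection bounded.

**Lemma 2.** *Let $q>0$ and $d\ge1$. There are positive weights $\omega_i$ and nodes $y_i\in[(1+2d/q)^{-2},1)$ such that*

$$
\int_0^1f(y)\,y^{q-1}dy=\sum_{i=1}^d\omega_if(y_i)
$$

*for every polynomial $f$ of degree at most $2d-1$.*

*Proof.* Use Gauss quadrature (Szegő 1975, Sections 3.4 and 4.2). It has positive weights and is exact up to degree $2d-1$. Its nodes $y_1<\dots<y_d$ lie in $(0,1)$ and are the zeros of a Jacobi polynomial $J$ satisfying

$$
\{y^q(1-y)J'\}'=-d(d+q)\,y^{q-1}J .
$$

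Multiplying by $J$ and integrating over $(0,y_1)$ gives

$$
\int_0^{y_1}y^q(1-y)J'^2=d(d+q)\int_0^{y_1}y^{q-1}J^2 .
$$

Integration by parts also gives $\int_0^{y_1}y^{q-1}J^2=-(2/q)\int_0^{y_1}y^qJJ'$. By the Cauchy–Schwarz inequality,

$$
\int_0^{y_1}y^{q-1}J^2\le\frac4{q^2}\int_0^{y_1}y^{q+1}J'^2\le\frac4{q^2}\,\frac{y_1}{1-y_1}\int_0^{y_1}y^q(1-y)J'^2 .
$$

So $q^2(1-y_1)\le4d(d+q)y_1$, which is the stated bound. ∎

**Proof of the lower bound in Theorem 2(a), and of (c) for $\mathcal P$.** Let $m=2d-1$ and $\delta=\ln(\Gamma)/(2q+m)$. We choose $d$ and $q$ at the end, subject to

$$
e^\delta(1+2d/q)^2\le C. \tag{C.2}
$$

*Step 1: a distribution whose rescaling is a bounded reweighting.* Let $\xi$ have distribution $G$, with density proportional to $x^{q-1}$ on $(0,1]$ and $x^{-q-m-1}$ on $(1,\infty)$. For $\theta=\pm\delta$, let $\rho_\theta$ be the density of the distribution of $e^{-\theta}\xi$ with respect to $G$.

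The log density of $\ln\xi$ is continuous and piecewise linear, with slopes $q$ and $-(q+m)$. Hence

$$
\sup\rho_\theta\big/\inf\rho_\theta\le e^{(2q+m)\delta}=\Gamma .
$$

Moreover, $\rho_\theta$ is constant on $(0,e^{-\delta})$ and on $(e^\delta,\infty)$.

*Step 2: bounded support.* For polynomials $f$ of degree at most $m$, Lemma 2 also gives

$$
\int_1^\infty f(x)\,x^{-q-m-1}dx=\int_0^1y^mf(1/y)\,y^{q-1}dy=\sum_i\omega_iy_i^mf(1/y_i).
$$

We can therefore replace the part of $G$ on $(0,e^{-\delta})$ by atoms at $e^{-\delta}y_i$, and the part on $(e^\delta,\infty)$ by atoms at $e^\delta/y_i$. Each part keeps its moments of orders $0,\dots,m$. Call the result $G'$. By (C.2), it is supported in $[1/C,C]$.

Because $\rho_\theta$ is constant on both replaced parts, $G'_\theta=\rho_\theta G'$ is a probability measure with the same first $m$ moments as $\rho_\theta G$. So if $\xi\sim G'_\theta$, the first $m$ moments of $e^\theta\xi$ equal those of $G$, for both signs of $\theta$.

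*Step 3: the two cohorts.* Let $\eta=n^{-2}$. By the pigeonhole principle, there is $t_0$ such that the intervals $D_j=(t_0+j,t_0+j+\eta]$, $j\in\mathbb Z$, have total $F$-mass at most $\eta$. If $F$ is supported on the integers, we may instead take $t_0=0$ and $\eta=1/2$, which gives mass zero.

Set $\alpha=1$. Let $\varphi=\mu\xi_j/\eta$ on $D_j$ and $\varphi=0$ elsewhere. If $s$ lies in no $D_j$, then $W_s$ contains exactly one of these intervals and meets no other. Given $T=s$, let the $\xi_j$ be independent, with distribution $G'_\theta$ for that interval and $G'$ for all others. For the remaining $s$, give every $\xi_j$ the distribution $G'$.

Each $\Phi(s)/\mu$ is a convex combination of the $\xi_j$, so (P2) holds. The density of $(\xi_j)_j$ given $T=s$, relative to that given $T=t$, is a ratio of two numbers in $[\inf\rho_\theta,\sup\rho_\theta]$. So (P5) holds, and both cohorts belong to $\mathcal P$.

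*Step 4: distance.* Given the counts, event times within the intervals $D_j$ are uniform. If $T$ lies in no $D_j$, the two observed distributions thus differ only in the count of the exposed interval. This count is mixed Poisson with random mean at most $b=\mu C^2$.

Let $\Delta_r$ be the difference between the $r$-th moments of the two mixing distributions. It vanishes for $r\le m$, and $|\Delta_r|\le b^r$. Expanding $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$ bounds the total variation distance by

$$
\sum_{i,j\ge0}\frac{|\Delta_{i+j}|}{i!\,j!}\le\sum_{r\ge2d}\frac{(2b)^r}{r!}\le e^{2b}\frac{(2b)^{2d}}{(2d)!}.
$$

The distance between the samples is at most $1/n$ plus $n$ times this bound.

*Step 5: parameters.* For (a), take $d=\lceil(1+\epsilon)\kappa_n/2\rceil$ and $q=2d(1+\epsilon)/(\sqrt C-1)$. Then (C.2) holds for large $n$, and the distance tends to zero by (C.1). Thus

$$
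\liminf_n\kappa_nr_n(\mathcal P)\ge\liminf_n\kappa_n\delta\ge\frac{\ln\Gamma}{(1+\epsilon)^2}\,\frac{\sqrt C-1}{\sqrt C+1},
$$

and we let $\epsilon\to0$.

For (c), there is $a>0$ with $\mu\le n^{-a}$ along a subsequence. Fix $d>1/a$, and fix $q$ large enough for (C.2). The distance tends to zero along the subsequence, while $\delta>0$ stays fixed. ∎

### C.3 Dependent Events

**Proof of the lower bound in Theorem 2(b), and of (c) for $\mathcal D$.** Fix $0<\epsilon<\frac12\ln\Gamma$. For a large integer $k$, let $\delta=(\ln\Gamma-2\epsilon)/k$ and $\theta=\pm\delta$. We first construct a process on one unit interval that looks like a Poisson process with rate $\mu$ until its $k$-th event, with or without exposure.

*Step 1: intensities.* A hidden state $u\in\{0,1\}$ equals one with probability $x_0$ if the interval is unexposed, and with probability $y_0$ if it is exposed. The baseline intensity in state $u$ is

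$$
\lambda_u=\mu\Big\{1+(e^{-\theta}-1)\frac{u-x}{y-x}\Big\}.
$$

Here $x$ and $y$ are functions of the earlier events in the interval, started at $x_0$ and $y_0$. Between events they solve

$$
x'=-x(\lambda_1-\mu),\qquad y'=-y(e^\theta\lambda_1-\mu).
$$

At an event, $x$ is multiplied by $\lambda_1/\mu$ and $y$ by $e^\theta\lambda_1/\mu$. After the $k$-th event we set $\lambda_0=\lambda_1=\mu$.

Before that time, the definition of $\lambda_u$ gives

$$
x\lambda_1+(1-x)\lambda_0=\mu=e^\theta\{y\lambda_1+(1-y)\lambda_0\}.
$$

So $1-x$ and $1-y$ obey the same equations as $x$ and $y$, with $\lambda_0$ in place of $\lambda_1$. Consequently $\rho_1=y/x$ and $\rho_0=(1-y)/(1-x)$ satisfy

$$
\ln\rho_u(t)=\ln\rho_u(0)+\theta N(t)-(e^\theta-1)\int_0^t\lambda_u . \tag{C.3}
$$

*Step 2: the construction is well defined.* Choose

$$
(\ln\rho_1(0),\ln\rho_0(0))=
\begin{cases}(\epsilon,\ \epsilon-\ln\Gamma)&\text{if }\theta=\delta,\\(\ln\Gamma-\epsilon,\ -\epsilon)&\text{if }\theta=-\delta.\end{cases}
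$$

These values correspond to $x_0=(1-\rho_0(0))/(\rho_1(0)-\rho_0(0))$ and $y_0=\rho_1(0)x_0$, for which $0<x_0<y_0<1$.

Consider the region where $\ln\rho_1\ge\epsilon/2$ and $\ln\rho_0\le-\epsilon/2$. There,

$$
\frac1{y-x}=\frac1{\rho_1-1}+\frac1{1-\rho_0}\le\coth(\epsilon/4).
$$

For large $k$ this gives $|\lambda_u/\mu-1|\le2\delta\coth(\epsilon/4)$. The intensities then satisfy (D2) and are at most $2$, and $x$ and $y$ remain in $(0,1)$.

The last term of (C.3) is thus at most $4\delta$ in absolute value. Up to and including the $k$-th event, we obtain $\ln\rho_1\ge\epsilon-4\delta$ and $\ln\rho_0\le-\epsilon+4\delta$. Once $4\delta<\epsilon/2$, the process cannot leave the region.

*Step 3: the observed distribution.* Let $L_u$ be the likelihood ratio of the process with intensity $\lambda_u$ against a Poisson process with rate $\mu$. It solves $L_u'=-L_u(\lambda_u-\mu)$ between events and is multiplied by $\lambda_u/\mu$ at an event. Hence $x=x_0L_1$ and $1-x=(1-x_0)L_0$.

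The likelihood ratio of the unexposed mixture is therefore $x+(1-x)=1$ up to the $k$-th event. The same argument with $y$ and $e^\theta\lambda_u$ applies to the exposed mixture. Both mixtures are thus within total variation distance $P\{\mathrm{Poisson}(\mu)\ge k\}\le\mu^k/k!$ of the Poisson process.

*Step 4: the two cohorts.* Given the integer $T$, use independent copies of this construction on the intervals $(j,j+1]$, and let $U=(U_j)$ collect their hidden states. Generate $N^0$ from the baseline intensities, independently of $T$ given $U$. Let $N$ agree with $N^0$ outside $W_T$ and have intensity $e^\theta\lambda_{U_T}$ on $W_T$. Then

$$
dQ_s/dQ_t=\rho_{U_s}(0)/\rho_{U_t}(0)\le\Gamma,
$$

so both cohorts belong to $\mathcal D$. Their samples are at distance at most $2n\lceil t_{max}\rceil\mu^k/k!$.

For (b), take $k=\lceil(1+\epsilon)\kappa_n\rceil$. By (C.1), $\liminf_n\kappa_nr_n(\mathcal D)\ge(\ln\Gamma-2\epsilon)/(1+\epsilon)$, and we let $\epsilon\to0$. For (c), take a fixed large $k>1/a$ along a subsequence with $\mu\le n^{-a}$. ∎

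## Appendix D: Width of Confidence Sets

### D.1 The Proposed Set

**Proof of Theorem 3(a)–(c).** Let $\Omega$ be the event that $|\hat M_{a,k-a}-M_{a,k-a}|\le\varepsilon_k$ for all $a$ and $k$ used in (5). Lemma 1 and Chebyshev's inequality give

$$
P(\Omega^c)\le\frac1{20}\sum_{k\ge1}(k+1)4^{-k}<0.05 .
$$

We argue on $\Omega$.

(a) Take $\vartheta=\theta$ and $u_a=\int x^ay^{k-a}d\nu$. The first condition in (5) follows from (2). The second is (A.1) applied to the squares of homogeneous polynomials of degree $d$.

(b) For any $\vartheta\in\mathcal S_n$, the numbers in (5) satisfy

$$
|e^{2a\vartheta}u_a-M_{a,k-a}|\le2\varepsilon_k . \tag{D.1}
$$

Let $k$ be the largest even integer not exceeding $\kappa_n$. By (B.1), this order is used in (5) for large $n$. Lemma 1 and (B.1) also give $\varepsilon_k/M_{a,k-a}\to0$ uniformly. The first and last diagonal entries of the matrix inequality give $\Gamma^{-2}\le u_k/u_0\le\Gamma^2$. With (D.1), it follows that $|\vartheta-\theta_k|\le(\ln\Gamma+o(1))/k$.

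(c) Let $z_1<\dots<z_R$ be the values that $A/B$ takes with positive probability. By (A.1), $z_1z_R=1$. Take $\vartheta\in\mathcal S_n$ and put $w=e^{2(\theta-\vartheta)}$, which lies in $[C^{-4},C^4]$. For large $n$ we may use $k=2R$ in (D.1), so

$$
u_a=\int(wx)^ay^{k-a}\,d\nu+O(n^{-1/2}).
$$

Apply the matrix inequality to the coefficients of $f(x,y)=\prod_r(y-wz_rx)$. This gives

$$
\int f(wx,y)^2\,d\nu\le\Gamma^2\int f(y,wx)^2\,d\nu+O(n^{-1/2}).
$$

Since $f(y,wx)=w^R\prod_r(x-z_ry)$ vanishes $\nu$-almost everywhere,

$$
\int\prod_r(y-w^2z_rx)^2\,d\nu=O(n^{-1/2}).
$$

If $w\ge1$, the integrand on the line $x=z_Ry$ is at least $y^{2R}(w^2-1)^2\prod_{r>1}(z_rz_R-1)^2$. If $w\le1$, on the line $x=z_1y$ it is at least $y^{2R}(1-w^2)^2\prod_{r<R}(1-z_rz_1)^2$. Both lines have positive mass and both products are positive. Hence $|w^2-1|=O(n^{-1/4})$, and so $|\vartheta-\theta|=O(n^{-1/4})$. Enlarging $c_P$ covers small $n$. ∎

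Part (c) is a quantitative form of the principle that low heterogeneity reduces sensitivity to hidden bias (Rosenbaum 2005).

### D.2 The Lower Bound

The exponent $1/4$ arises as in finite mixtures (Chen 1995): noise of size $\delta$ changes the distribution only at order $\delta^2$. To handle arbitrary exposure times, we use the tree of Laplace variables introduced for private counting by Dwork et al. (2010) and Chan et al. (2011).

**Proof of Theorem 3(d).** Let $\theta_0$ be the effect under $P_0$, and let $\delta=cn^{-1/4}$. We construct $P_1\in\mathcal P$ with effect $\theta_0+\delta$ and the same distribution of $(T,\alpha)$.

*Step 1: construction.* Let $L=\lceil2\log_2n\rceil$. For $0\le j\le L$, the cells of level $j$ are the intervals $(i2^{-j},(i+1)2^{-j}]$ that meet the follow-up period. Attach to each a centred Laplace variable with scale

$$
\sigma_j=7\delta(j+1)^2/\ln\Gamma .
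$$

These variables are independent of each other and of $(T,\alpha)$. Let $X(t)$ be the sum of the $L+1$ variables whose cells contain $t$.

Let $\mathcal E$ be the event that every variable is at most $\ln^2n$ times its scale in absolute value. Then $P(\mathcal E^c)=O(2^Le^{-\ln^2n})=o(1/n)$. Given $\mathcal E$, the variables remain independent and $\sup|X|\to0$. Put $m_0=\ln E(e^{X(t)}\mid\mathcal E)$, which does not depend on $t$ and tends to zero.

Let $W'_s$ be the risk period obtained by rounding $s$ down to a multiple of $2^{-L}$. It is a disjoint union of at most two cells of each level. Define

$$
\varphi(t)=g(t)\exp\big\{\psi\big(X(t)-\delta1\{t\in W'_T\}-m_0\big)\big\}.
$$

Here $\psi$ truncates to a fixed interval around zero, small enough that (P2) holds.

Given $T=s$, the trend is a fixed function of the Laplace variables after at most two per level have been shifted by $-\delta$. The densities of the shifted vectors for two exposure times have ratio at most $\exp(\sum_j4\delta/\sigma_j)\le\Gamma$. So (P5) holds. Condition (P4) holds by construction, and $P_1\in\mathcal P$.

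*Step 2: distance.* Let $\lambda_0$ be the rate under $P_0$ given $(T,\alpha)$. It is uniformly bounded. On $\mathcal E$, the truncation is inactive for large $n$. The rate under $P_1$ then equals $\lambda_0(1+\zeta)$, with $\zeta=e^{X-m_0}-1$, outside a set of length at most $2n^{-2}$. At a cost of $o(1/n)$ in total variation per individual, we may condition on $\mathcal E$ and use this rate everywhere.

Let $\zeta^*$ be an independent copy of $\zeta$ and let $Y=\int\lambda_0\zeta\zeta^*$. Given $(T,\alpha)$, the Poisson likelihood ratios for $\zeta$ and $\zeta^*$ have a product with mean $e^Y$ under $P_0$. The chi-squared divergence from $P_0$ is therefore $Ee^Y-1$. Since $EY=0$ and $|Y|\le1$ for large $n$, it is at most

$$
EY^2=\iint\lambda_0(t)\lambda_0(t')\operatorname{Cov}\{\zeta(t),\zeta(t')\}^2\,dt\,dt' .
$$

The covariance equals $\prod_j(1+v_j)-1$, with the product over the levels at which $t$ and $t'$ share a cell. Here $v_j=O(\sigma_j^2)$ is the squared coefficient of variation of the exponential of a level $j$ variable, given $\mathcal E$. As $\sum_jv_j\to0$, the covariance is at most $2\sum_jv_j$ over the shared levels.

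The pairs $(t,t')$ that share a cell of level $j$ have area $O(2^{-j})$. Minkowski's inequality now gives

$$
EY^2\le c_1\Big(\sum_j\sigma_j^2\,2^{-j/2}\Big)^2\le c_2\delta^4=\frac{c_2c^4}{n},
$$

where $c_2$ does not depend on $n$ or $c$. The divergence for the whole sample is at most $\exp(c_2c^4)-1$. For small $c$ and large $n$, the samples under $P_0$ and $P_1$ are thus at total variation distance at most $0.1$.

*Step 3: conclusion.* Under $P_0$, a valid confidence set contains $\theta_0$ with probability at least $0.95$ and $\theta_0+\delta$ with probability at least $0.85$. It contains both with probability at least $0.8$. ∎
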